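# Polynomial Smoothed Complexity of the Euclidean k-Median Algorithm

Claude

*Autonomous unpublished manuscript*

## Goal and Outline

We show that, on slightly perturbed data, plain alternating minimization for clustering with the Euclidean norm stops at a local minimizer after polynomially many iterations, with high probability. This holds in every dimension $n\ge2$, for any number of clusters and from every starting point.

- The problem, the algorithm and earlier work (Sections 1–2).
- The perturbation model (Section 3).
- Convergence methodology and the main theorem (Sections 4–5).
- Proofs (Sections 6–10).

## 1. The Clustering Problem

Take points $a^1,\dots,a^m\in\mathbb R^n$ with $n\ge2$, an integer $1<k<m$, and a fixed $\varepsilon\in[0,1]$. We consider

$$(P_0)\qquad \min_{x\in\mathbb R^{nk}}\Big\{F(x):=\sum_{i=1}^m\min_{1\le l\le k}d_\varepsilon(x^l,a^i)\Big\},\qquad d_\varepsilon(y,a):=\big(\|y-a\|^2+\varepsilon^2\big)^{1/2}.$$

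The main case is $\varepsilon=0$, the Euclidean k-median (multi-source Weber) problem. Positive $\varepsilon$ gives the smoothed problem of Voldman (2016). All our bounds are independent of $\varepsilon$.

With assignment vectors $w^i$ in the unit simplex, $F(x)=\min_w\sigma(w,x)$, where

$$\sigma(w,x):=\sum_{i=1}^m\sum_{l=1}^k w^i_l\,d_\varepsilon(x^l,a^i).$$

For a nonempty index set $C$, let $\operatorname{med}(C)$ minimize $\varphi_C(y):=\sum_{i\in C}d_\varepsilon(y,a^i)$. When $|C|=2$ we take the midpoint. Otherwise the minimizer is unique, provided no three data points are collinear. It lies in the convex hull of the cluster. If $y=\operatorname{med}(C)$ is not a point of the cluster, then

$$\sum_{i\in C}\omega(\|a^i-y\|)(a^i-y)=0,\qquad \omega(r):=(r^2+\varepsilon^2)^{-1/2}. \tag{1}$$

## 2. Alternating Minimization

Minimizing $\sigma$ in $w$ and $x$ in turn gives the k-median algorithm, which is the location–allocation method of Cooper (1964).

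> **k-median algorithm**
>
> (1) Initialization: pick any $x(0)\in\mathbb R^{nk}$.
>
> (2) General step $(t=0,1,\dots)$:
>
> (2.1) *Cluster assignment.* Assign every point to a nearest center. While some cluster is empty, relocate its center to a data point farthest from the current centers and assign again. Call the resulting partition $C(t+1)$.
>
> (2.2) *Center update.* Set $x^l(t+1)=\operatorname{med}(C^l(t+1))$ for every $l$.

A relocated center keeps its data point for the rest of step (2.1), so that step is finite. The algorithm *stops* when $C(t+1)=C(t)$.

**Earlier work.**

- Voldman (2016) and Sabach–Teboulle–Voldman (2018) obtain convergent schemes for $(P_0)$ by smoothing the norm. The limit is a critical point of the smoothed problem. The analysis of ε-KPALM in the first work also assumes a lower bound on the cluster masses.
- For the k-median algorithm, the best general bound we know counts Voronoi partitions and is $m^{O(kn)}$ (Inaba–Katoh–Imai (1994)).
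- A polynomial worst-case bound should not be expected, since k-means can take exponentially many iterations (Vattani (2011)). Replace each point $a$ by the pair $(a,\pm h)$. As $h\to\infty$, medians of the lifted clusters tend to their means. So any k-means run without ties or empty clusters is reproduced by the k-median algorithm.
- In the smoothed model of Spielman–Teng (2004), Arthur–Manthey–Röglin (2011) proved that k-means is polynomial, improving on Arthur–Vassilvitskii (2009) and Manthey–Röglin (2009). This is the closest earlier result. The bounds of Manthey–Röglin (2013) for Bregman divergences and of Manthey–van Rhijn (2024) for the Hartigan–Wong method are superpolynomial for large $k$. In all these works the centers are means.

From the k-means analyses we borrow three ideas: bounding the decrease of the objective, taking union bounds over the moving points only, and separating centers by a hyperplane argument.

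## 3. The Perturbation Model

**Assumption 1.** The points $a^i$ are independent Gaussian vectors with arbitrary means in $[0,1]^n$ and covariance $\nu^2I$, where $0<\nu\le1$.

Fix a failure probability $\xi\in(0,1)$, and put

$$Q_0=10^5,\quad Q_{i+1}=Q_i^7,\quad Q_*=Q_{1000},\quad \eta=Q_*^{-2},\qquad K=\Big(\frac{mn}{\nu\xi}\Big)^{c_0},\quad \delta=K^{-c_1}.$$

Here $c_0$, and then $c_1$, are sufficiently large absolute constants. Constants in $O(\cdot)$ may depend on $Q_*$ but never on $c_1$.

A quantity is *negligible* if its size is at most $K^{O(1)}\delta$, and *non-negligible* if its size is at least $K^{-O(1)}$. We write $y\approx y'$ when $y-y'$ is negligible. Only finitely many exponents occur below. Hence, for large $c_1$, negligible quantities are smaller than $\sqrt\delta$ and non-negligible ones are larger.

**Lemma 1 (General position).** *With probability at least $1-\xi/3$ the following statements hold.*

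- **(G1)** $\|a^i\|\le K$ for all $i$.
- **(G2)** Suppose $q\le n/2+1$ or $q\le\min\{Q_*,n+1\}$. Among any $q$ data points, each is at distance at least $1/K$ from the affine hull of the others. Also, the midpoint of any pair is at distance at least $1/K$ from the line through any different pair.
- **(G3)** No hyperplane is within $1/K$ of $2n$ data points.
- **(G4)** $\|\operatorname{med}(A)-\operatorname{med}(B)\|\ge1/K$ for disjoint nonempty $A,B$ with fewer than $2n$ elements each.
- **(G5)** For disjoint nonempty $A,B$, no data point is equidistant from $\operatorname{med}(A)$ and $\operatorname{med}(B)$.
- **(G6)** Take any $j\le m$ points of norm at most $K$ with mutual distances at least $K^{-9}$. At most $2nj$ data points have distances to some two of them that differ by at most $4\sqrt\delta$.

We denote this event by (G).

## 4. Convergence Analysis of the k-Median Algorithm

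Set $T=4m^9$ and $\rho=\delta^2/(4m)$.

**Definition 2.** An interval $[t_0,t_0+T]$ with $t_0\ge2$ is *quiet* if its partitions are produced without relocations and
$$\|x^l(t)-x^l(t_0)\|\le\rho\qquad\text{for all } l \text{ and } t_0-1\le t\le t_0+T.$$

**Proposition 1 (Sufficient decrease).** *Assume (G). There is an absolute constant $c_2$ such that any $(k+1)(T+1)$ consecutive iterations after the first either decrease $F$ by at least $K^{-c_2}$ or contain a quiet interval.*

For k-means, a few consecutive iterations already give a substantial decrease. That argument does not carry over to the norm, because each point pulls on its center with a unit force. Two points collinear with the center can cancel exactly, however far apart they are. A long cycle of clusters exchanging points in this way has as many free radii as equations, so a union bound cannot exclude it. In addition, a median can stay on a data point while its cluster changes.

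We therefore allow such motions and show that they become periodic. The next definition describes them.

**Definition 3.** A *configuration* consists of a set $E$ of data indices, at most $m$ centers $x^v$ of norm at most $K$, nonempty sets $N(v)\subseteq E$, and radii $r_e\in\delta\mathbb Z$ for $e\in E$. Writing $V(e)=\{v:e\in N(v)\}$, we require:

- **(C1)** The centers are at distance at least $K^{-9}$ from each other and from every $a^e$ with $e\in E$.
- **(C2)** For $e\in E$ we have $|V(e)|\ge2$, and $\big|\|a^e-x^v\|-r_e\big|\le\delta$ for all $v\in V(e)$.
- **(C3)** Every center is either *pinned*, meaning within $\delta$ of a data point, or *free*. A free center $v$ carries a set $\mathcal R_v=-\mathcal R_v$ of nonzero vectors $s\in\{0,\pm1\}^E$, called its *relations*. Their supports have union $N(v)$, and each satisfies
$$\Big\|\sum_e s_e\,\omega(\|a^e-x^v\|)(a^e-x^v)\Big\|\le\delta .$$

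The *degree* of $v$ is $|N(v)|$. A *link* is a free center of degree 2. Distinct free centers $u,v$ are *twins* if $\mathcal R_u=\mathcal R_v=\{s,-s\}$ for some $s$. A point $e\in E$ is *good* if $V(e)$ consists of exactly two links, or if all members of $V(e)$ are twins of one another.

**Proposition 2 (Structure of configurations).** *With probability at least $1-\xi$, the event (G) holds and every configuration has at least $|E|/12$ good points.*

**Proposition 3 (Period doubling).** *On the event of Proposition 2, the algorithm stops no later than the end of any quiet interval.*

The idea is to apply Proposition 2 to the points whose labels are not $2^j$-periodic. Each good point behaves as a two-state automaton and becomes $2^{j+1}$-periodic. After $O(\log m)$ doublings the whole partition is periodic, and a descent method can be periodic only if it has stopped.

## 5. Polynomial Convergence of the k-Median Algorithm

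**Theorem 4 (Main result).** *There is an absolute constant $c$ with the following property. Suppose that Assumption 1 holds, and let $\varepsilon\in[0,1]$ and $\xi\in(0,1)$. With probability at least $1-\xi$, for every $k$ and every $x(0)$, the k-median algorithm stops within*
$$\Big(\frac{mn}{\nu\xi}\Big)^{c}$$
*iterations. Its output is a local minimizer of $F$. Together with its assignment, it is a local minimizer, and hence a critical point, of $\sigma$.*

*Proof.* Work on the event of Proposition 2. We have $0\le F(x(1))\le3mK$. By Propositions 1 and 3, every $(k+1)(T+1)$ iterations decrease $F$ by at least $K^{-c_2}$ until the algorithm stops. This gives the bound.

At the output $x$, every data point has a unique nearest center by (G5). Near $x$, therefore, $F$ coincides with $\sum_l\varphi_{C^l}(x^l)$, which $x$ minimizes. The last claim follows from $\sigma(w',x')\ge F(x')$. ∎

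- The starting point may depend on the perturbed data. No smoothing, proximal term or assumption on cluster masses is needed.
- If $N$ is the largest number of iterations over all starts, integrating the tail gives $\mathbb E\,N^{1/(2c)}\le2\sqrt{mn/\nu}$. This is polynomial smoothed complexity in the sense of Beier–Vöcking (2006). We do not prove a polynomial bound on $\mathbb E N$.
- The constant $c$ given by the proof is enormous. The theorem counts iterations with exact center updates, so it does not cover the single gradient step used in ε-KPALM.

## 6. General Position Proof and Gaussian Estimates

*Proof of Lemma 1.* The projection of $a^i$ onto a fixed $h$-dimensional subspace lies in a given ball of radius $r$ with probability at most $(r/\nu)^h$. We bound the failure probability of each item.

(G1) By Markov's inequality, all points have norm at most $R:=100mn/\xi\le K$, except with probability $\xi/50$.

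(G2) Condition on all points but one. For each $q$ the failure probability is at most $m^q(K\nu)^{-(n-q+2)}$. The exponent $n-q+2$ is at least $q$ in the first range. In the second range it is at least 1, and $q\le Q_*$. For midpoints, use a member of the first pair that is not in the second, which gives $2m^4/(K\nu)$.

(G3) Inside the ball of radius $R$, hyperplanes are approximated within $1/K$ by a net of size $O(RK)^n$. The failure probability is at most $O(RK)^n\cdot O(m/(K\nu))^{2n}$.

(G4) and (G5) The mean of the points of $B$ is Gaussian with covariance $\nu^2I/|B|$. It is independent of their deviations from the mean and of all other points. Since $\operatorname{med}$ commutes with translations, $\operatorname{med}(B)$ is conditionally Gaussian with the same covariance. So (G4) fails with probability at most $m^{4n}(\sqrt m/(K\nu))^n$. For (G5) we may assume that the data point is not in $B$. A tie then puts $\operatorname{med}(B)$ on a fixed sphere, which has probability zero.

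(G6) Round the $j$ points to a $\sqrt\delta$-net, with at most $(3K/\sqrt\delta)^{nj}$ outcomes. Each of $2nj$ data points must then lie in one of at most $j^2$ slabs of width $K^{O(1)}\sqrt\delta$. The failure probability is at most $\sum_{j\ge1}(K^{O(1)}\sqrt\delta)^{nj}$.

The total is below $\xi/3$ for large $c_0$ and $c_1$. ∎

We record two consequences of (G1) and (G2). First, for any $q$ points as in (G2) and any real numbers $\lambda_e$,

$$\Big\|\sum_e\lambda_e(a^e,1)\Big\|\ge\frac{\max_e|\lambda_e|}{2K^2}. \tag{2}$$

To see this, apply an affine function with unit gradient that vanishes on all the points but one and is at least $1/K$ there. Second, every line is at non-negligible distance from at least one of any three data points, since their triangle has area at least $1/(2K^2)$.

**Lemma 5.** *Let $y$ be Gaussian in $\mathbb R^n$ with any mean and covariance $\tau^2I$, where $\tau$ is non-negligible. Let $z,z'$ be at non-negligible distance, and let $\|z\|,\|z'\|,r,r'\le K^{O(1)}$.*

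1. *The event $\|y-z\|\approx r$ has probability at most $K^{O(1)}\delta$.*
2. *The event that $\|y-z\|\approx r$ and $\|y-z'\|\approx r'$ has probability at most $K^{O(1)}\delta^{3/2}$.*
3. *If the triangle $y,z,z'$ is also required to have non-negligible area, the last bound improves to $K^{O(1)}\delta^2$.*
4. *The projection of $y$ onto a fixed $h$-dimensional subspace is negligibly close to a fixed vector with probability at most $(K^{O(1)}\delta)^h$.*

*Proof.* Item 4 follows from the bound on the density. For item 1, condition on all coordinates but two. These two must lie in a disc or annulus of negligible area.

For items 2 and 3, subtracting the squared equations confines the coordinate along $z'-z$ to a negligible interval. Given that coordinate, the squared norm of the perpendicular part of $y-z$ lies in a negligible interval. For $n\ge3$ this has probability $K^{O(1)}\delta$, as in item 1. For $n=2$ it defines a set of length $K^{O(1)}\sqrt\delta$. The length is $K^{O(1)}\delta$ if the perpendicular part must be non-negligible. ∎

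We apply Lemma 5 by revealing points one at a time. Its hypotheses then concern only earlier points, and whenever they fail, the event being bounded is empty.

We also use the following *splitting* fact. A Gaussian vector with covariance at least $\tau^2I$ is the sum of two independent Gaussian vectors, one with covariance exactly $\tau^2I$. Hence any probability bound valid for covariance $\tau^2I$ and all means is valid for it as well.

## 7. Sufficient Decrease Proof

Let $t\ge1$. By (G2) and $m>k$, some data point is at distance at least $1/(2K)$ from all centers. A relocation therefore decreases $F$ by at least $K^{-3}$. In an iteration without relocation,

$$F(x(t))-F(x(t+1))\ge\sum_l\big[\varphi_{C^l(t+1)}(x^l(t))-\varphi_{C^l(t+1)}(x^l(t+1))\big].$$

Consider one term, and write $C=C^l(t+1)$, $y=x^l(t)$ and $y^*=\operatorname{med}(C)$. Suppose $y\ne y^*$, and let a point $a$ of the cluster be at distance $h$ from the line through $y$ and $y^*$. Along the segment between them, $d_\varepsilon(\cdot,a)$ is strongly convex with modulus $h^2/(3K)^3$. The other terms of $\varphi_C$ are convex, so

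$$\varphi_C(y)-\varphi_C(y^*)\ge \frac{h^2\|y-y^*\|^2}{2(3K)^3}.$$

- If $|C|\ge3$, we can choose $a$ with $h$ non-negligible.
- If $|C|=2$, then $h\|y-y^*\|=\|a-y^*\|\operatorname{dist}(y,L)\ge\operatorname{dist}(y,L)/(2K)$, where $L$ is the line through the pair.
- If $|C|=1$, then directly $\varphi_C(y)-\varphi_C(y^*)\ge\|y-y^*\|^2/(4K)$.

Now suppose that $M=(k+1)(T+1)$ consecutive iterations decrease $F$ by less than $\theta=K^{-c_2}\le K^{-3}$. They contain no relocation. For some $\mu=K^{O(1)}\sqrt\theta$, each center update either moves the center by at most $\mu$, or produces a two-point cluster whose line passes within $\mu$ of the old center.

Fix $l$, and consider the first of these iterations, if any, that makes $C^l$ a pair. From then on $x^l$ stays within $M\mu$ of that pair's midpoint. Indeed, by induction, the line of any later pair passes within $(M+1)\mu<1/K$ of this midpoint. By (G2) it is the same pair, and the center returns to the midpoint.

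Thus, apart from at most $k$ iterations, every center moves by at most $2M\mu$ per iteration. Split the $M$ iterations into $k+1$ groups of $T+1$. One group has no exceptional iteration. It gives a quiet interval once $c_2$ is so large that $2M^2\mu\le\rho$. ∎

## 8. Preliminaries for the Structure Proof

Throughout this section (G) is assumed. "Except with probability $\xi/3$" bounds the probability that (G) holds and the conclusion fails.

For a relation $s$ of $v$, put $\lambda_e=s_e\omega(r_e)$ and $\Lambda=\sum_e\lambda_e$. By (C1) and (C2), on the support of $s$ the numbers $|\lambda_e|$ are non-negligible and at most $K^{O(1)}$. By (C3),

$$\sum_e\lambda_e(a^e-x^v)\approx0,\qquad\text{that is,}\qquad \sum_e\lambda_e(a^e,1)\approx\Lambda\,(x^v,1). \tag{3}$$

In particular, every support has at least two elements. If (2) applies to the support, then $\Lambda$ is non-negligible and

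$$x^v\approx\Lambda^{-1}\sum_e\lambda_ea^e. \tag{4}$$

For $e,f\in N(v)$, condition (C2) gives

$$2\langle x^v,a^e-a^f\rangle\approx\|a^e\|^2-\|a^f\|^2-r_e^2+r_f^2. \tag{5}$$

By (5) and (G3), any $2n$ points of $N(v)$, with their radii, determine $x^v$ up to a negligible error.

**Lemma 6 (Nested relations).** *If a relation $s$ of $u$ is supported in $N(v)$ for some $v\ne u$, then $s$ has entries of both signs and its support has at least $Q_*$ elements.*

*Proof.* On the support, (C2) gives $\langle a^e-x^u,x^v-x^u\rangle\approx\frac12\|x^v-x^u\|^2$. Take the inner product of (3), written for $u$, with $x^v-x^u$. This gives $\Lambda\approx0$. So both signs occur, and $\sum_e\lambda_e(a^e,1)\approx0$.

Suppose the support has size $q<Q_*$. By (2), we must have $q>n+1$. Then (2) applies to any $n+1$ of these points, so the square matrix with rows $(a^e,1)$ has a non-negligible least singular value. But the points are negligibly close to the bisector of $x^u$ and $x^v$, a contradiction. ∎

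Consequently, links have no twins, and distinct links join distinct pairs of points.

**Lemma 7 (Covering bound).** *Except with probability $\xi/3$, the following holds in every configuration. If $v_1,\dots,v_J$ are free centers and each $N(v_j)$ contains a point $p_j$ outside all earlier $N(v_i)$, then*
$$\sum_j\min\{|N(v_j)|,n\}\le6|E|.$$

*Proof.* Put $h_j=\min\{|N(v_j)|-2,\lfloor n/2\rfloor\}$ and $h=\sum_jh_j$. The $j$th summand is at most $2h_j+2$, and $J\le|E|$. It therefore suffices to exclude $h\ge2|E|>0$.

Reveal the points of $E$ with $p_1,\dots,p_J$ last and in this order. When $p_j$ is reached, the rest of $N(v_j)$ is known. Choose a relation $s$ of $v_j$ with $s_{p_j}\ne0$. By (3), $a^{p_j}$ is, up to a negligible error, a linear combination of $x^{v_j}$ and known points. Its coefficients depend only on $s$ and the radii.

We build a short record that predicts $h_j$ coordinates of each $a^{p_j}$. It contains the ordered set $E$, the number $J$, the radii, and the following data for each $j$.

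- If $|N(v_j)|\le2n$, record $N(v_j)$ and $s$, with $K^{O(h_j+1)}$ possibilities. By (2) and (5), any $h_j+1$ known points of $N(v_j)$ determine the projection of $x^{v_j}$ onto the span of their differences. Hence they determine that projection of $a^{p_j}$.
- If $|N(v_j)|>2n$, record $2n$ known points of $N(v_j)$, with $K^{O(h_j)}$ possibilities. They determine some $\hat x\approx x^{v_j}$. Call a known point $e$ a *candidate* if $|\|a^e-\hat x\|-r_e|\le\sqrt\delta$. All points of $N(v_j)\setminus\{p_j\}$ are candidates. Record $s$ by appending to a common ternary word one letter per candidate and one for $p_j$. This determines $a^{p_j}$.

We bound the length of the word by sampling, in the manner of Clarkson–Shor (1989). Let $J'$ centers be of the second kind, so that $nJ'\le3h$. For $i\ge2$, let $b_i$ count the points that are candidates for at least $i$ of them. Keep each of these centers independently with probability $2/i$. Each of the $b_i$ points keeps two of its centers with probability at least $1/2$, and its distances to them differ by at most $4\sqrt\delta$. By (G6), $b_i/2\le2n\cdot2J'/i$. The word thus has length at most
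$$2|E|+\sum_{i=2}^m b_i\le2|E|+24h\ln m .$$

For a given $h\ge2|E|$ there are therefore at most $K^{O(h)}\delta^{-h/2}$ records. For a fixed record, each prediction is a function of earlier points. By Lemma 5(4), all predictions are correct up to negligible errors with probability at most $(K^{O(1)}\delta)^h$. Finally, $\sum_{h\ge1}K^{O(h)}\delta^{h/2}\le\xi/3$ for large $c_1$. ∎

### Certificates

A certificate compares the number of equations imposed by a configuration with the number of radii needed to write them down. Call a free center a *block* if its degree lies in $[3,Q_*)$.

A certificate first specifies a set $Z\subseteq E$ and some centers, called *anchors*. Each anchor has one of four types:

- **(a)** a pinned center;
- **(b)** a center with $2n$ specified points of $N(v)\cap Z$;
- **(c)** a free center with a specified relation of support size at most $n/2+1$;
- **(d)** a free center with a specified relation of larger support. The relations of type (d) must be linearly independent.

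Let $W$ be the union of the supports of the specified relations. Consider the linear system in scalar unknowns
$$\sum_{e\in W\setminus Z}\lambda^v_ey_e=0,\qquad v\text{ of type (c) or (d)}.$$
Take a maximal independent set of its rows, and then a set $P\subseteq W\setminus Z$ of columns maximizing the absolute determinant. By Cramer's rule, the system is equivalent to

$$y_P=A\,y_{W\setminus(Z\cup P)},\qquad |A_{ij}|\le1. \tag{6}$$

Note that $|P|$ is at most the number of anchors of types (c) and (d).

The certificate then *reveals* points of $E\setminus(Z\cup P)$ in steps. A point is *known* if it is in $Z$ or has been revealed. A *reference* of $e$ is an anchor in $V(e)$, or a known point joined to $e$ by a link. There are two kinds of step.

- **(S1)** Reveal one point. The *gain* is $-1$ if it has no reference, $0$ if it has one, and $1/2$ if it has at least two. The gain is raised to $1$ if two of its references are known points.
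- **(S2)** Take a block $v$ such that $N(v)$ avoids $P$ and contains both known and unknown points. Reveal the unknown ones. The gain is $1$ if exactly one point of $N(v)$ was known, and $1/2$ otherwise.

At the end, all of $W\setminus P$ must be known. The *size* of the certificate is $|Z|$, plus the number of revealed points, plus a charge for each anchor. The charge is $1$ for type (a), $2n$ for type (b), and the support size for types (c) and (d).

**Lemma 8 (Gain bound).** *Except with probability $\xi/3$, every certificate in every configuration satisfies*
$$\text{total gain}\le|Z|+|P|+\eta\cdot\text{size}.$$

*Proof.* Consider a certificate of size $S$ with $b$ revealed points and total gain $\gamma$. Record the indices and signs that describe its anchors and steps, including the pinning data points and at most two references per step (S1). Record also the radii of $Z$, $P$ and the revealed points. There are at most $K^{O(S)}\delta^{-(|Z|+|P|+b)}$ such records.

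We show that a fixed record is realized with probability at most $K^{O(S)}\delta^{b+\gamma}$. Violating records then have total probability at most $\sum_{S\ge1}K^{O(S)}\delta^{\eta S}\le\xi/3$.

*Locating the anchors.* Put $y^v=\sum_e\lambda^v_ea^e$ for types (c) and (d). Suppose there are $D$ anchors of type (d). Take a union bound over their positions on a $\delta$-net, with at most $(3K/\delta)^{nD}$ choices. By (3), each choice confines their vectors $y^v$ to balls of negligible radius.

Their sign matrix has a nonzero integer $D\times D$ minor, and $\omega(r_e)\ge1/(3K)$. By the Cauchy–Binet formula, the joint density of these $y^v$ is at most $K^{O(nD)}$. The confinement thus has probability at most $(K^{O(1)}\delta)^{nD}$. Multiplied by the number of choices, this gives a factor $K^{O(nD)}\le K^{O(S)}$.

Now condition on all $y^v$, on the points of $Z$, and on the pinning points, which lie outside $E$ by (C1). Every anchor is then determined up to a negligible error. For type (b) this follows from (5), and for type (c) from (4).

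By (6), in each coordinate the conditional covariance of the points of $W\setminus(Z\cup P)$ is
$$\nu^2(I+A^{\mathsf T}A)^{-1}\succeq\frac{\nu^2}{1+m^2}I.$$
The other points to be revealed are unaffected. By splitting, we may treat all points to be revealed as independent Gaussians of non-negligible variance. It remains to show that a step revealing $q$ points with gain $\gamma'$ has conditional probability at most $K^{O(1)}\delta^{q+\gamma'}$.

*Step (S1).* For a link joining $e$ and $f$, relation (3) gives $\|a^e-a^f\|\approx|1+\lambda_e/\lambda_f|\,r_e$. So each reference confines $a^e$ to a negligible neighborhood of a known sphere. Distinct references are at non-negligible distance, and three data points span a triangle of non-negligible area. Items 1–3 of Lemma 5 give the claim. With no reference, the claim is trivial.

*Step (S2).* Fix a relation $s$ of $v$ and an unknown point $p$ in its support. These choices, and those made below, are part of the record.

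We first trade $a^p$ for the center. At the cost of a factor $K^{O(1)}$, we may assume that some $y\approx x^v$ and the other $q-1$ unknown points are independent Gaussians of non-negligible variance. There are two cases.

- Suppose the support of $s$ has at most $n+1$ elements. Take $y$ to be the right side of (4). The affine change of variables replacing $a^p$ by $y$ has an inverse whose linear part has norm $K^{O(1)}$. So splitting applies.
- Otherwise $n<Q_*$. Take a union bound over the cell of the grid $\delta\mathbb Z^n$ containing $x^v$. Given the cell and the other points, (3) confines $a^p$ to an event of probability $K^{O(1)}\delta^n$. This is at most $K^{O(1)}$ times the probability that an auxiliary $y\sim\mathcal N(0,K^2I)$ falls in that cell. Sum over the cells.

Reveal $y$ first. Each of the other $q-1$ points lies near a sphere about $y$ and contributes a factor $K^{O(1)}\delta$. If two points of $N(v)$ were known, $y$ contributes $K^{O(1)}\delta^{3/2}$ by Lemma 5(2), and we are done.

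If exactly one point $e$ was known, $y$ contributes $K^{O(1)}\delta$, and we need one more factor $\delta$. Choose $s$ with $s_e\ne0$.

Suppose first that the support is $\{e,p\}$. Then $y$ and $a^e$ determine $a^p$ up to a negligible error. Reveal a third point of $N(v)$ last. A relation containing it determines its position, so it contributes $K^{O(1)}\delta^2$ by Lemma 5(4).

Suppose instead that the support has at least three points. One of them, $p'$, is at non-negligible distance from the line through $x^v$ and $a^p$. Projecting (3) orthogonally to this line shows that we can take $p'\ne e$. Reveal $p'$ last, and put
$$z=y-\lambda_{p'}^{-1}\sum_{f\ne p,p'}\lambda_f(a^f-y).$$
By (3), $a^{p'}-z\approx-(\lambda_p/\lambda_{p'})(a^p-x^v)$. Thus $a^{p'}$ lies near known spheres about both $y$ and $z$, and the triangle $a^{p'},y,z$ has non-negligible area. By Lemma 5(3), it contributes $K^{O(1)}\delta^2$. ∎

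Call $e$ a *block point* if $e\in N(v)$ for some block $v$.

**Lemma 9 (Blocks are far apart).** *On the event of Lemma 8:*

1. *distinct blocks have disjoint sets $N(v)$;*
2. *no link joins two block points;*
3. *no point is linked to two block points.*

*Proof.* We use certificates with no anchors, $Z=\emptyset$ and size at most $2Q_*+1$. Their gain is less than $1/2$ by Lemma 8. For a block $u$, one step (S1) followed by one step (S2) reveals $N(u)$ with gain zero. Start in this way.

For item 1, let another block $v$ meet $N(u)$. By Lemma 6, $N(v)\not\subseteq N(u)$. So (S2) gains at least $1/2$, which is impossible.

For item 2, let a link join $e\in N(u)$ to a block point $f$. By Lemma 6, $f\notin N(u)$. Revealing $f$ and then its block gains at least 1.

For item 3, let $g$ be linked to $e\in N(u)$ and to another block point $f$. By item 2, $g$ is not a block point. If $f\in N(u)$, revealing $g$ gains 1. Otherwise, revealing $g$, then $f$, then the block of $f$ gains at least 1. ∎

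## 9. Structure of Configurations Proof

Assume (G) and the conclusions of Lemmas 7 and 8, which hold together with probability at least $1-\xi$. Fix a configuration.

**Step 1: selecting centers.** Partition the free centers into classes of twins, allowing singletons, and keep one representative of each class. Perform three rounds. In each round, scan the representatives not yet selected, and select $v$ whenever $N(v)$ contains a point not yet covered in that round.

Let $U$ consist of the selected centers and all pinned centers. It has at most $3|E|$ free members, and Lemma 7 gives

$$\sum_{v\in U\text{ free}}\min\{|N(v)|,n\}\le18|E|. \tag{7}$$

For each $e$, either all representatives in $V(e)$ are selected or at least three are. Fix a set $D(e)\subseteq U\cap V(e)$ of size $\min\{3,|U\cap V(e)|\}$. Since links have no twins,

$$e\text{ not good}\ \Longrightarrow\ |D(e)|\ge2\text{ and }D(e)\text{ is not a pair of links}. \tag{8}$$

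Among the 1000 intervals $[Q_i,Q_{i+1})$ with $0\le i<1000$, choose one, $[Q,Q^7)$, such that at most $0.003|E|$ points $e$ have a member of $D(e)$ with degree in it. Call these the *gap points*. Note that $Q\ge10^5$ and $\eta\le Q^{-14}$.

A free member of $U$ is *small* if its degree is below $Q$. Those of degree at least $Q^7$ are *heavy* if the degree is at least $Q^4n$, and *medium* otherwise. A medium center can exist only if $n>Q^3$. By (7):

- there are at most $18|E|/n$ heavy centers;
- there are at most $18|E|/Q^3$ medium centers;
- the medium centers have total degree at most $18Q^4|E|$.

**Step 2: choosing anchors.** Sample each point of $E$ independently with probability $Q^{-2}$. By Chebyshev's inequality, a heavy center receives fewer than $2n$ sampled points with probability at most $4/Q^2$. When this happens, add $2n$ of its points to the sample. Some outcome has at most $145|E|/Q^2$ points.

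Add also the points lying in more than $Q^2$ links of $U$, of which there are at most $6|E|/Q^2$. Call the resulting set $Z$.

Call a medium center *wide* if all its relations have support larger than $n/2+1$. Take the following anchors:

- type (a): the pinned centers that occur in some $D(e)$;
- type (b): the heavy centers;
- type (c): the medium centers that are not wide;
- type (d): a maximal family $B$ of wide centers with linearly independent chosen relations $s^v$.

Every certificate with these anchors has size at most $Q^5|E|$. Therefore

$$|Z|\le\frac{151|E|}{Q^2},\qquad|P|\le\frac{18|E|}{Q^3},\qquad\eta\cdot\text{size}\le\frac{|E|}{Q^9}. \tag{9}$$

**Step 3: the omitted wide centers.** Call a point *lost* if it lies in $N(u)$ for a wide center $u\notin B$. We show that at most $164|E|/Q^3$ points are lost.

Let $B'$ be any family of wide centers with independent chosen relations. Let $Y(B')$ be the set of points lying in $N(v)$ for at least two $v\in B'$. Consider the certificate with anchors $B'$ alone and no initially known points. Let it reveal by (S1) all points of $\bigcup_{v\in B'}N(v)$ outside its own set $P$. It gains at least $(|Y(B')|-|B'|)/2$, so Lemma 8 gives

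$$|Y(B')|\le3|B'|+4\eta\sum_{v\in B'}|N(v)|. \tag{10}$$

In particular, $Y:=Y(B)$ has at most $55|E|/Q^3$ points.

Let $e\notin Y$ be lost. Take a wide $u\notin B$ and $s\in\mathcal R_u$ with $s_e\ne0$. By maximality, $s$ is a linear combination of the $s^v$, $v\in B$. Some $s^v$ with $s^v_e\ne0$ has a nonzero coefficient in it. No cancellation is possible outside $Y$, so
$$e\in\operatorname{supp}(s^v)\setminus Y\subseteq N(u)\cap N(v).$$

The representatives $u$ and $v$ are not twins, so they have a pair of independent relations. Applying (10) to $\{u,v\}$ gives $|N(u)\cap N(v)|\le6+8\eta Q^4n$.

The lost points outside $Y$ are thus covered by at most $|B|$ sets of at most this size. By (7), $n|B|\le36|E|$. So there are at most $109|E|/Q^3$ such points, which proves the claim.

**Step 4: counting.** Call a small center *usable* if it is a link avoiding $P$ or a block avoiding $Z\cup P$. Call a point *damaged* if it is a gap point, is lost, lies in $Z\cup P$, or belongs to a small center that is not usable.

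Blocks are disjoint, and each point of $P$ lies in at most $Q^2$ links of $U$. Hence the number of damaged points is at most
$$0.003|E|+164|E|/Q^3+Q|Z\cup P|+Q^2|P|\le0.005|E|.$$

Let $X$ be the set of points that are damaged or good. For $e\notin X$, the set $D(e)$ consists of anchors and usable centers, and satisfies (8). Split $E\setminus X$ into three sets:

- $E_1$: the points in no usable block;
- $E_2$: the points in a usable block that have an anchor in $D(e)$;
- $E_3$: the remaining points.

*Bound on $E_1$.* Use the anchors of Step 2. Reveal each usable block by one step (S1) and one step (S2), with nonnegative total gain. Then reveal the rest of $E\setminus(Z\cup P)$ by (S1) in uniformly random order. Each $e\in E_1$ has expected gain at least $1/4$, because by (8) one of three cases occurs.

- $D(e)$ contains two anchors. The gain is at least $1/2$.
- $D(e)$ contains an anchor and a link. The gain is nonnegative, and it is at least $1/2$ with probability at least $1/2$.
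- $D(e)$ consists of three links. The gain is $-1$ with probability at most $1/4$, is $1$ with probability at least $1/2$, and is otherwise nonnegative.

The points of $X\setminus(Z\cup P)$ in the random order gain at least $-1$ each. Since $Z\cup P\subseteq X$, Lemma 8 and (9) give
$$|E_1|\le4|X|+4|E|/Q^9.$$

*Bound on $E_2$.* Use the same anchors. For each usable block meeting $E_2$, reveal one of its points in $E_2$ and then the rest of the block. This gains at least 1 per block. Reveal the remaining points of $W\setminus P$ by (S1). Each has an anchor, so its gain is nonnegative. Lemma 8 gives
$$|E_2|\le Q\big(|Z|+|P|+|E|/Q^9\big)\le0.002|E|.$$

*Bound on $E_3$.* A point of $E_3$ lies in exactly one block and has no anchor in $D(e)$. By (8), it is linked to some point $f$. By Lemma 9, $f$ is not a block point, and different points of $E_3$ give different points $f$. Hence $|E_3|\le|E_1|+|X|$.

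Adding these bounds gives $|E|\le10|X|+0.003|E|$. So at least $(0.099-0.005)|E|\ge|E|/12$ points are good. ∎

## 10. Period Doubling Proof

Let $[t_0,t_0+T]$ be quiet, and write $x^l=x^l(t_0)$.

**The centers are $K^{-8}$-separated.** This step adapts an argument of Arthur–Manthey–Röglin (2011). Suppose that $\|x^u-x^v\|\le K^{-8}$ for some $u\ne v$. The points $x^u(t_0-1)$ and $x^v(t_0-1)$ are distinct by (G5). Their bisector separates $C^u(t_0)$ from $C^v(t_0)$ and passes within $K^{-8}$ of both $x^u$ and $x^v$.

Suppose no point of $C^u(t_0)$ is within $K^{-4}$ of $x^u$. Then (1) holds with weights in $[1/(3K),K^4]$. Its component normal to the bisector shows that every point of the cluster is within $3K\cdot mK^4\cdot K^{-8}<1/K$ of the bisector. By (G3), the cluster has fewer than $2n$ points.

In either case, $x^u$ is within $K^{-4}$ of the median of a subset of $C^u(t_0)$ with fewer than $2n$ elements, namely a singleton or the whole cluster. The same holds for $v$, which contradicts (G4).

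**Nonperiodic points form a configuration.** Put $t_j=t_0+2^j-1$. Write $t\sim_jt'$ if $t,t'\in[t_j,t_0+T]$ and $t\equiv t'\pmod{2^j}$. Define
$$N_j(v)=\bigcup_{t\sim_jt'}C^v(t)\,\triangle\,C^v(t'),\qquad E_j=\bigcup_vN_j(v).$$
Then $E_{j+1}\subseteq E_j$. We check that $E_j$, with the centers $x^v$ for which $N_j(v)\ne\emptyset$, is a configuration.

Let $\ell_e(t)$ be the label of the cluster containing $e$ at time $t$. If $t\sim_jt'$ and $\ell_e(t)\ne\ell_e(t')$, both labels belong to $V(e)$. Hence $|V(e)|\ge2$ for $e\in E_j$.

Each $v\in V(e)$ receives $e$ at some time in the interval. So $\|a^e-x^v\|$ is within $2\rho$ of $\min_l\|a^e-x^l\|$. Rounding this minimum to the nearest multiple of $\delta$ gives $r_e$ and (C2). Since two centers nearly attain the minimum and are $K^{-8}$ apart, it is at least $K^{-9}$. This gives (C1).

Suppose $x^v$ is farther than $\delta$ from all data points. Then (1) holds at every $x^v(t)$ in the interval. The map $y\mapsto\omega(\|y\|)y$ has derivative of norm at most $1/\|y\|$, so
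$$\Big\|\sum_{i\in C^v(t)}\omega(\|a^i-x^v\|)(a^i-x^v)\Big\|\le\frac{2m\rho}{\delta}=\frac\delta2 .$$
Thus (C3) holds, with $\mathcal R_v$ the set of nonzero vectors $\mathbf 1_{C^v(t)}-\mathbf 1_{C^v(t')}$ for $t\sim_jt'$.

**Good points of $E_j$ are not in $E_{j+1}$.** Let $e$ be good. We prove two facts.

*(i) If $t\sim_jt'$, both times are less than $t_0+T$, and $\ell_e(t)=\ell_e(t')$, then $\ell_e(t+1)=\ell_e(t'+1)$.*

For $v\in V(e)$, every relation of $v$ has $e$ in its support. The vector $\mathbf 1_{C^v(t)}-\mathbf 1_{C^v(t')}$ vanishes at $e$, so it is zero. Hence $x^v(t)=x^v(t')$ for all $v\in V(e)$. If the next labels differed, both would lie in $V(e)$. By (G5), each of these two centers would then be strictly closer to $a^e$ than the other, which is impossible.

*(ii) The label $\ell_e$ takes at most two values on each class of $\sim_j$.*

This is clear when $|V(e)|=2$. Otherwise $V(e)$ consists of twins with common relation $\pm s$. By Lemma 6, there is a point $f$ with $s_f=-s_e$. Suppose $e$ has three different labels at equivalent times $t,t',t''$, the first two being $u$ and $v$. Between $t$ and $t''$, cluster $u$ loses $e$, so it gains $f$. Thus $f\in C^u(t'')$. In the same way $f\in C^v(t'')$, a contradiction.

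Now fix $t\in[t_j,t_j+2^j)$. By (i) and (ii), the sequence
$$\ell_e(t),\quad\ell_e(t+2^j),\quad\ell_e(t+2\cdot2^j),\quad\dots$$
is, within the interval, an orbit of a map on at most two elements. Every such map $\pi$ satisfies $\pi^3=\pi$. So the sequence has period dividing 2 from its second term on. Since $t_{j+1}=t_j+2^j$, this says that $e\notin E_{j+1}$.

**Conclusion.** By Proposition 2, $|E_{j+1}|\le\frac{11}{12}|E_j|$. Hence $E_J=\emptyset$ for $J=\lfloor12\ln m\rfloor+1$. Since $2^{J+1}\le4m^9=T$, we obtain $C(t_J)=C(t_J+2^J)$.

Let $\Phi(t)=\sum_l\varphi_{C^l(t)}(x^l(t))$. This value depends only on $C(t)$, and $\Phi(t)\ge F(x(t))\ge\Phi(t+1)$. The repetition therefore forces $\Phi(t_J)=F(x(t_J))$. Every point is then already assigned to a nearest center, and that center is unique by (G5). So $C(t_J+1)=C(t_J)$, and the algorithm has stopped. ∎
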